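# Tight Bounds for the Greedy Policy in Hypervolume-Based Proposal Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch selection in expensive multi-objective optimization is often left to a greedy rule, or to a policy trained to reproduce one. If the greedy subproblems are solved within a factor $\alpha$, submodularity guarantees a fraction $1-e^{-\alpha}$ of the best batch value. We ask whether hypervolume ever attains this bound. For $m$ objectives and no evaluated points, we prove that the worst-case ratio is $1-e^{-\alpha}+\Theta_\alpha(m^{-1/2})$. In particular, plain greedy hypervolume subset selection beats $1-1/e$ in every fixed dimension. Evaluated points change the answer. The ratio is then exactly $\alpha-\alpha^2/4$ for two objectives, strictly above $1-e^{-\alpha}$ for three, and exactly $1-e^{-\alpha}$ for four or more.

## 1. Introduction

The design of proteins, molecules and circuits involves several objectives that are costly to measure. Active learning methods therefore evaluate candidates in batches, and they commonly score a batch by the hypervolume it is predicted to add. Lee, Song and Cho (2024) select the batch with a single set-conditioned *greedy policy*. They support this choice with a bound for approximated greedy selection, which equals $1-e^{-\alpha}$ for submodular scores.

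This bound sees neither the number of objectives nor the points already evaluated. Yet both vary in their experiments: the single-round tasks have two, three or four objectives and no evaluated points, while the active learning tasks accumulate evaluated points. It is natural to ask what the greedy policy really guarantees in each of these settings.

Our contributions are the following.

- We determine the worst-case advantage of greedy hypervolume selection over the submodular bound. It has order $m^{-1/2}$, for exact greedy and for stochastic $\alpha$-approximate policies alike.
- With arbitrary evaluated points, we show that the submodular bound is tight exactly when $m\ge4$, and we find the exact ratio for $m=2$.
- As a by-product, plain greedy achieves $1-1/e+\Omega(1/\beta)$ for maximum coverage when every $N$ sets have 2-shallow cell complexity at most $\beta N$. The LP-based algorithm of Bhore, Chan and Manurangsi (2026) guarantees $1-1/e+\Omega(1/\beta^2)$.

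## 2. Preliminaries

### 2.1. Hypervolume Improvement

Let $\mathcal X$ be a finite set of candidates and $\tilde{\mathcal P}$ a finite set of evaluated points. We identify each point with its surrogate objective vector in $(0,\infty)^m$, and take the origin as the reference point. Write
$$Q(\mathbf x)=\prod_j[0,x_j],\qquad W=\bigcup_{\mathbf p\in\tilde{\mathcal P}}Q(\mathbf p),\qquad \mu(A)=\mathrm{Vol}(A\setminus W).$$
The hypervolume improvement of a batch $B$ is $a(B)=\mu\big(\bigcup_{\mathbf x\in B}Q(\mathbf x)\big)$. This covers both the HVI and UCB-HVI acquisition functions. For $\tilde{\mathcal P}=\emptyset$ it is the hypervolume indicator.

The marginal gain is $\Delta_a(\mathbf x\mid B)=a(B\cup\{\mathbf x\})-a(B)$. For batch size $n$, let $\mathrm{OPT}=\max_{|B|\le n}a(B)$, which we assume is positive.

### 2.2. Approximately Greedy Policies

A set-conditioned policy draws $\mathbf x_0,\dots,\mathbf x_{n-1}$ in turn, conditioning $\mathbf x_t$ on $B_t=\{\mathbf x_0,\dots,\mathbf x_{t-1}\}$. Put
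$$U_t=\bigcup_{\mathbf x\in B_t}Q(\mathbf x),\quad G_t=a(B_t),\quad g_t=G_{t+1}-G_t,\quad M_t=\max_{\mathbf x\in\mathcal X}\Delta_a(\mathbf x\mid B_t).$$
The sequence $M_t$ is non-increasing.

**Definition 2.1** ($\alpha$-Greedy Policy). For $0<\alpha\le1$, a policy is *$\alpha$-greedy* if $\mathbb E g_t\ge\alpha\,\mathbb E M_t$ for every $t<n$.

The expectations are over the policy's own prefixes, as in the expected gain of Lee et al. Their greedy policy, in an unrestricted policy class, is the case $\alpha=1$. A run of their approximated greedy algorithm with an $\alpha$-approximate solver is a deterministic $\alpha$-greedy policy.

**Definition 2.2** (Worst-Case Ratios). Let $\rho_m(\alpha)$ be the infimum of $\mathbb E G_n/\mathrm{OPT}$ over all $m$-objective instances with $\tilde{\mathcal P}=\emptyset$, all $n$, and all $\alpha$-greedy policies. Let $\rho_m^+(\alpha)$ be the same infimum with $\tilde{\mathcal P}$ arbitrary.

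## 3. Methods

### 3.1. Bounds in the Number of Objectives

**Theorem 3.1.** *For each $\alpha\in(0,1]$ there is $c_\alpha>0$ such that every $\alpha$-greedy policy satisfies*
$$\frac{\mathbb E\,a(B_n)}{\mathrm{OPT}}\ \ge\ 1-e^{-\alpha}+\frac{c_\alpha}{\sqrt m+m\kappa},\qquad\text{where }\kappa=\frac{\mathrm{Vol}(W)}{\mathrm{OPT}}.$$

**Theorem 3.2.** *There is an absolute constant $C$ with $\rho_m(\alpha)\le1-e^{-\alpha}+C/\sqrt m$. Together with Theorem 3.1,*
$$\rho_m(\alpha)=1-e^{-\alpha}+\Theta_\alpha(m^{-1/2}).$$

The ratio $\kappa$ is large when a batch can add little to the existing front, as in late rounds of active learning. The next theorem shows what survives without a bound on $\kappa$.

**Theorem 3.3.** *For every $\alpha\in(0,1]$,*
$$\rho_2^+(\alpha)=\alpha-\frac{\alpha^2}{4},\qquad \rho_3^+(\alpha)>1-e^{-\alpha},\qquad \rho_m^+(\alpha)=1-e^{-\alpha}\quad(m\ge4).$$

All upper bounds are witnessed by deterministic runs, so the theorems also describe the usual approximated greedy algorithm.

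### 3.2. Structure of Nearly Tight Runs

Rescale one objective so that $\mathrm{OPT}=1$. List an optimal batch as $\mathbf o_1,\dots,\mathbf o_n$, with repetition if needed, and let $U^*=\bigcup_iQ(\mathbf o_i)$. For a set $S$ of steps and $t\in S$, define
$$R_t=Q(\mathbf x_t)\setminus\Big(W\cup U_t\cup\bigcup_{s\in S\setminus\{t\}}Q(\mathbf x_s)\Big).$$
Let $p_{ti}$ be the measure of the part of $R_t$ that lies in $Q(\mathbf o_i)$ and in no other optimal box.

**Lemma 3.4.** *There are $\epsilon_0,c_1,C_1>0$, depending only on $\alpha$, with the following property. If an $\alpha$-greedy policy has $\mathbb E G_n=1-e^{-\alpha}+\epsilon$, then $\epsilon>0$. If also $\epsilon\le\epsilon_0$, then some outcome of the policy admits a set $S$ of steps and a region $K$ such that*

1. $\sum_{t\in S}\mu(R_t\setminus U^*)\le C_1\epsilon$;
2. $\sum_{t\in S}\sum_i p_{ti}\ge c_1$ *and* $\sum_{t\in S}\sum_ip_{ti}^2\le C_1\epsilon/n$;
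3. $\mu(K)\le C_1\epsilon$ *and* $\sum_{t\in S}\mu(Q(\mathbf x_t)\setminus K)\le2$.

Thus a nearly tight run collects its gain in many small pieces of different optimal boxes, and gains almost nothing outside them. The proof uses no geometry, and it applies to any family of sets under any measure. This yields the following result.

**Corollary 3.5.** *Let $\beta\ge1$. Suppose that every subfamily of $N$ sets of a set system has at most $\beta N$ pairs for which some element lies in those two sets and in no other set of the subfamily. Then greedy is a $(1-1/e+\Omega(1/\beta))$-approximation for maximum coverage. The order $1/\beta$ is best possible for greedy.*

### 3.3. A Shadow Inequality for Anchored Boxes

Boxes anchored at the origin resist the splitting that Lemma 3.4 requires. A *$j$-column* of a box $Q$ is its intersection with a line parallel to axis $j$. The *shadow* $\mathrm{sh}(R)$ of $R\subseteq Q$ is the union of all columns, in all directions, that meet $R$.

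**Lemma 3.6.** *Let $R$ be an upward-closed subset of an anchored box $Q$, and let $Q_1,\dots,Q_n$ be anchored boxes. Let $P_i$ be the part of $R$ lying in $Q_i$ only, and $P_0$ the part lying in none of them. Then*
$$\Big(\sum_{i\ge1}\mathrm{Vol}(P_i)-\max_{i\ge1}\mathrm{Vol}(P_i)\Big)^2\le3\,\mathrm{Vol}(P_0)\,\mathrm{Vol}(\mathrm{sh}(R)).$$

This inequality does not involve $m$. The dimension enters Theorem 3.1 only because a point can lie in the shadows of up to $m$ of the regions $R_t$. All proofs are in Appendix A.

## 4. Worst-Case Instances

### 4.1. Instances without Evaluated Points

Let $D\ge16$ be a power of two, $L=3D/2$ and $q=2D$. A *word* is a partial map from $\{1,\dots,L\}$ to $\mathbb F_q$, viewed as a set of position–letter pairs. We use one objective for each possible pair, and one more called the *height*. This gives $3D^2+1$ objectives.

The point $\mathbf y(w,h)$ has value $2$ on the pairs in $w$, value $1$ on the other pairs, and height $h$. Its box splits into one cell of volume $h$ for each subword of $w$. Hence
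$$a(B)=\sum_{v}\max\{h:\ \mathbf y(w,h)\in B,\ v\subseteq w\},\qquad\max\emptyset=0.\tag{1}$$

Group the $D$-subsets of $\{1,\dots,L\}$ by their sum modulo $L$, and let $\mathcal F$ be a largest group (Graham and Sloane, 1980). Then $|\mathcal F|\ge\binom LD/L$, and distinct members of $\mathcal F$ share at most $D-2$ positions.

Fix an additive map $\tau:\mathbb F_q\to\mathbb F_2$ with $\tau(1)=1$. For a word $w$ with domain $j_0<\dots<j_{D-1}$, its *level* $r(w)\in\{0,\dots,D-1\}$ is the bitwise XOR of the indices $i$ with $\tau(w_{j_i})=1$. Set
$$h_r=\alpha(1+2/D)(1-\alpha/D)^r.$$
There are three kinds of candidates.

- **Code points** are the points $\mathbf y(c,2)$, for $c$ in a Reed–Solomon code of length $L$ and dimension $D-2$. Every word of size $D-2$ lies in exactly one codeword.
- **Targets** are the points $\mathbf y(w,1)$, for $w$ with domain in $\mathcal F$ and letter sum $0$.
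- **Decoys** are the points $\mathbf y(w,h_{r(w)})$, for $w$ with domain in $\mathcal F$ and letter sum $1$.

The batch size is the number of targets, $n=|\mathcal F|q^{D-1}$. The bad run takes the code points, which cover the overlap of the targets, and then takes the decoys level by level.

### 4.2. Instances with Evaluated Points

Evaluated points let two objectives imitate intervals on a line. Fix weights $w_1,\dots,w_k>0$ and put $w_{k+1}=0$. Take $\omega$ large, and then $T$ large. In the reflected coordinates $\mathbf u=(T,T)-\mathbf z$, let
$$Z_i=[0,\omega^i]\times[0,w_i\omega^{-i}].$$
Up to boundaries, the complement of $\bigcup_iZ_i$ in $[0,T]^2$ is a finite union of boxes anchored at $\mathbf z=\mathbf 0$. We take their corners as the evaluated points.

Represent the interval $[b,b']$ by the candidate whose box is given by $u_1\ge\omega^{b-1}$ and $u_2\ge w_{b'+1}\omega^{-b'-1}$. This box covers all but $O(1/\omega)$ of $Z_i$ when $b\le i\le b'$, and a null part of $Z_i$ otherwise. The rectangles $Z_i$ have area $w_i$ and overlap in area $O(1/\omega)$. So, as $\omega\to\infty$, the value of each batch tends to the weight covered by its intervals.

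Two such systems can be multiplied, using evaluated points $(\mathbf p,T,T)$ and $(T,T,\mathbf p')$. Four objectives therefore imitate rectangles in a grid with product weights.

## 5. Related Works

**Greedy bounds.** The ratio $1-1/e$ is due to Nemhauser et al. (1978). Hochbaum and Pathria (1998) and Goundan and Schulz (2007) treat approximate solvers, and Lee et al. (2024) extend the bound to near-submodular scores. The row-and-column instance in Appendix A.5 is the classical tight example for coverage.

**Hypervolume subset selection.** To our knowledge, the published guarantees for greedy on hypervolume are those inherited from submodularity (Guerreiro et al., 2016, 2020; Daulton et al., 2020). Bringmann et al. (2017) prove NP-hardness for three objectives. They also give an approximation scheme, whose running time is doubly exponential in $m$. Our results concern the greedy rule itself, which needs only a solver for its subproblems.

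**Geometric coverage.** Chaplick et al. (2018) obtain approximation schemes by local search when exchange graphs are planar. Bhore et al. (2026) beat $1-1/e$ under the hypothesis of Corollary 3.5 by taking the best of LP rounding, greedy and a preloaded greedy. Their analysis also examines when greedy is nearly tight. Their guarantee is relative to the LP value and extends to unions of such set systems, which ours does not.

**Borrowed ideas.** The random thinning in Lemma 3.4 follows Clarkson and Shor (1989). The pair count for $m=3$ is a standard argument related to Schnyder (1989). Lemma 3.6 resembles the lattice inequality of Daykin (1977), with a one-step shadow in place of all meets. The value $3/4$ for exact greedy on interval systems appears to be folklore, and we claim no novelty for it.

## 6. Conclusion

On hypervolume, the worst-case advantage of the greedy policy over its submodular guarantee has order $m^{-1/2}$. Evaluated points can erase this advantage precisely when there are at least four objectives. The constant $c_\alpha$ from our proof is very small, and we do not determine the value of $\rho_3^+(\alpha)$. Our improved guarantees do not cover acquisition functions that average over posterior samples, such as NEHVI.

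## A. Mathematical Details

### A.1. Proof of Lemma 3.4

Let $Y$ be the set of points in at least two optimal boxes, and define the slack $s_t=M_t-(1-G_t)/n$. We have
$$nM_t\ge\sum_i\mu(Q(\mathbf o_i)\setminus U_t)\ge\mu(U^*\setminus U_t)+\mu(Y\setminus U_t).$$
Since $\mu(U^*\setminus U_t)=1-G_t+\mu(U_t\setminus U^*)$, this gives
$$ns_t\ge\mu(U_t\setminus U^*)+\mu(Y\setminus U_t)\ge0.\tag{2}$$

**Step 1: choosing an outcome.** Definition 2.1 gives
$$\mathbb E(1-G_{t+1})\le(1-\alpha/n)\,\mathbb E(1-G_t)-\alpha\,\mathbb Es_t.$$
Iterating, and using $(1-\alpha/n)^{n-1}\ge1/e$, we obtain
$$e^{-\alpha}-\epsilon\le(1-\alpha/n)^n-\frac\alpha e\sum_{t<n}\mathbb Es_t.$$
Also $(1-\alpha/n)^n\le e^{-\alpha-\alpha^2/(2n)}\le e^{-\alpha}-\alpha^2/(4en)$. So $\xi=1/n+\sum_{t<n}s_t$ satisfies $\mathbb E\xi\le4e\epsilon/\alpha^2$. In particular $\epsilon>0$.

Put $\eta=\alpha/32$ and $\Gamma=G_{\lceil n/2\rceil}-G_{\lfloor n/4\rfloor}\in[0,1]$. If $\epsilon\le1/10$, then $\mathbb Eg_t\ge\alpha\,\mathbb E(1-G_n)/n\ge\alpha/(4n)$. Hence $\mathbb E\Gamma\ge2\eta$ and $\Pr(\Gamma\ge\eta)\ge\eta$. Some outcome therefore has
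$$\Gamma\ge\eta\qquad\text{and}\qquad\xi\le\frac{4e\epsilon}{\alpha^2\eta}.$$
Fix this outcome, and choose $\epsilon_0\le1/10$ small enough that $\xi\le\eta/16$. It suffices to prove the upper bounds of the lemma with $O(\xi)$ in place of $C_1\epsilon$.

Note that $n\ge1/\xi\ge16$. By averaging, there are steps $t_0\le n/4$ and $t_1\in[n/2,n-1]$ with $ns_{t_0}\le4\xi$ and $ns_{t_1}\le4\xi$. The set $S$ will be a subset of $[t_0,t_1)$.

**Step 2: items 1 and 3.** The regions $R_t$ are disjoint subsets of $U_{t_1}$. So (2) bounds the sum in item 1 by $4\xi$.

We have $M_{t_0}\le(1+4\xi)/n\le2/n$. Let $t_*\le t_0$ be the first step with $M_{t_*}\le2/n$, and set $K=U_{t_*}$. For $t<t_*$ we have $s_t\ge M_t/2\ge g_t/2$, so $\mu(K)\le2\xi$. Every candidate has $\mu(Q(\mathbf x)\setminus K)\le2/n$, which proves item 3.

**Step 3: the lower bound in item 2.** Let $Z$ be the part of $U_{t_1}\setminus U_{t_0}$ that lies in exactly one optimal box. By (2) at $t_0$ and $t_1$, we have $\mu(Z)\ge\eta-8\xi\ge\eta/2$.

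Let $N(\mathbf z)$ count the steps $t\in[t_0,t_1)$ with $\mathbf z\in Q(\mathbf x_t)$. Then $\int_ZN\,d\mu\le nM_{t_0}\le2$. With $k=\lceil8/\eta\rceil$, it follows that $N\le k$ on a part of $Z$ of measure at least $\eta/4$.

Put each step of $[t_0,t_1)$ into $S$ independently with probability $1/k$. A point of that part lies in some $R_t$ if the first step covering it is selected and the other steps covering it are not. This has probability at least $1/(ek)$. So some $S$ has $\sum_{t,i}p_{ti}\ge\eta/(4ek)=:c_1$.

**Step 4: the upper bound in item 2.** Partition $U^*$ into sets $O_i\subseteq Q(\mathbf o_i)$, and define
$$d_{ti}=\mu\big(O_i\cap(U_{t+1}\setminus U_t)\big),\qquad\delta_i(t)=\frac{1-G_t}{n}-\mu(O_i\setminus U_t).$$
Then $p_{ti}\le d_{ti}$ and $\sum_id_{ti}\le g_t$. Moreover,
$$\delta_i(t)\ge-s_t,\qquad\sum_i\delta_i(t)\le0,\qquad\delta_i(t)+d_{ti}=\delta_i(t+1)+g_t/n.$$
Square the last identity and sum over $i$. With $F_t=\sum_i\delta_i(t)^2$, we get
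$$\sum_id_{ti}^2\le F_{t+1}-F_t+g_t^2/n+2s_tg_t.$$
Since $g_t\le2/n$ for $t\ge t_0$, the sum over $t\in[t_0,t_1)$ is at most $F_{t_1}+4\xi/n$.

Finally, $|\delta_i(t_1)|\le2/n$. The first two displayed properties of $\delta_i$ give $\sum_i|\delta_i(t_1)|\le2ns_{t_1}\le8\xi$. Hence $F_{t_1}\le16\xi/n$ and $\sum_{t,i}p_{ti}^2\le20\xi/n$. ∎

### A.2. Proof of Lemma 3.6

Write $Q=Q(\mathbf u)$ and replace each $Q_i$ by $Q_i\cap Q=Q(\mathbf v_i)$. Put
$$P=\bigcup_{i\ge1}P_i,\quad p=\mathrm{Vol}(P),\quad V=p-\max_{i\ge1}\mathrm{Vol}(P_i),\quad\sigma=\mathrm{Vol}(\mathrm{sh}(R)).$$
We may assume $V>0$. Define $\lambda_{ij}=u_j/v_{ij}-1\ge0$ and $\lambda_i=\sum_j\lambda_{ij}$.

**Step 1: no $\lambda_i$ is small.** The points with $z_j>v_{ij}$ form a fraction at most $\lambda_{ij}$ of each $j$-column. Summing over the columns that meet $R$, and then over $j$, gives
$$V\le\mathrm{Vol}(R\setminus Q_i)\le\lambda_i\sigma.\tag{3}$$
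Relabel the boxes so that $0<\lambda_1\le\dots\le\lambda_n$.

Let $I_j(\mathbf z)$ be the set of indices $i$ such that $Q_i$ meets the $j$-column through $\mathbf z$ but does not contain $\mathbf z$. Put $\phi_j(\mathbf z)=\max_{i\in I_j(\mathbf z)}1/\lambda_i$, with value $0$ if the set is empty. Let $\Phi=\sum_j\phi_j$.

**Step 2: $\int_P\Phi\le2\sigma$.** Take a $j$-column $\ell$ that meets $P$. Each box meeting $\ell$ does so in an initial segment, and the points of $P\cap\ell$ lie only in the unique tallest one. So on $P\cap\ell$, the set $I_j$ consists of all boxes meeting $\ell$ except the tallest.

If this set is nonempty, let $i$ be its least index. The length of $P\cap\ell$ is at most $u_j-v_{ij}=\lambda_{ij}v_{ij}$. Thus $\int_{P\cap\ell}\phi_j$ is covered by a charge of density $\lambda_{ij}/\lambda_i$ on $\ell\cap Q_i$.

Every charged point $\mathbf y$ lies in $\mathrm{sh}(R)$. All boxes containing $\mathbf y$ meet $\ell$, so $i$ is one of the two least indices of boxes containing $\mathbf y$. These two indices do not depend on $j$, and $\sum_j\lambda_{ij}/\lambda_i=1$ for each of them. So the total charge at $\mathbf y$ is at most $2$.

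**Step 3: lifting $P$ into $P_0$.** Let $\ell$ be a $j$-column meeting $P_i$, where $i\ge1$. Take $\mathbf z\in P_i\cap\ell$ and $\mathbf z'\in\ell\setminus Q_i$. Then $\mathbf z'\in P_0$, because $R$ is upward closed and $Q_i$ is the tallest box on $\ell$. Also $I_j(\mathbf z')=I_j(\mathbf z)\cup\{i\}$.

For $k\ne j$ we have $I_k(\mathbf z')\subseteq I_k(\mathbf z)$. Indeed, a box meeting the $k$-column through $\mathbf z'$ also meets the one through $\mathbf z$. It is not $Q_i$, so it does not contain $\mathbf z$. By (3), we conclude that
$$\phi_j(\mathbf z')\ge1/\lambda_i,\qquad\Phi(\mathbf z')\le\Phi(\mathbf z)+\sigma/V.$$
The segment $\ell\setminus Q_i$ has length $\lambda_{ij}v_{ij}$, while $P_i\cap\ell$ has length at most $v_{ij}$. Therefore
$$\int_{\ell\cap P_0}\frac{\phi_j}{\Phi}\ \ge\ \frac{\lambda_{ij}}{\lambda_i}\int_{\ell\cap P_i}\frac1{\Phi+\sigma/V}.$$
Each column meets at most one $P_i$ with $i\ge1$. Integrate over the $j$-columns and sum over $j$. By Cauchy–Schwarz, Step 2 and $p\ge V$,
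$$\mathrm{Vol}(P_0)\ge\int_P\frac1{\Phi+\sigma/V}\ge\frac{p^2}{2\sigma+p\sigma/V}\ge\frac{V^2}{3\sigma}.\qquad∎$$

### A.3. Proof of Theorem 3.1

Normalize $\mathrm{OPT}=1$ and define $\epsilon$ as in Lemma 3.4. If $\epsilon$ exceeds $\min\{\epsilon_0,\ c_1^2/(4C_1),\ m^{-1/2}\}$, the theorem holds with a suitable $c_\alpha$. Otherwise take $S$ and $K$ from the lemma, and put $V_t=\sum_ip_{ti}-\max_ip_{ti}$. By item 2,
$$\sum_{t\in S}V_t\ge c_1-\Big(n\sum_{t,i}p_{ti}^2\Big)^{1/2}\ge c_1/2.$$

An axis-parallel line meets at most one $R_t$. If it met two, the lower of the two points would lie in both selected boxes, contrary to the definition of $R_t$. So each point lies in at most $m$ shadows. Since $\mathrm{sh}(R_t)\subseteq Q(\mathbf x_t)$, item 3 gives
$$\sum_{t\in S}\mathrm{Vol}(\mathrm{sh}(R_t))\le2+m\,\mathrm{Vol}(K\cup W)\le2+C_1m\epsilon+m\kappa.$$

Each $R_t$ is upward closed in $Q(\mathbf x_t)$. Lemma 3.6, Cauchy–Schwarz and item 1 now yield
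$$c_1^2/4\le3C_1\epsilon\,(2+C_1m\epsilon+m\kappa)\le3C_1\epsilon\,\big((2+C_1)\sqrt m+m\kappa\big).$$
This is the required lower bound on $\epsilon$. ∎

### A.4. Proof of Theorem 3.2

Use the instance of Section 4.1. A *facet* of a target or decoy is a subword of size $D-1$. Two targets share no facet: either their domains share at most $D-2$ positions, or they have the same domain and differ in at least two letters. The same holds for two decoys. By (1), $\mathrm{OPT}\ge n(D+1)$.

Adding $1$ to the letter of a target at position $j_i$ gives a decoy with a common facet, and XORs the level with $i$. So each target shares exactly one facet with a decoy of each level. Each decoy arises from $D$ targets, so each level has $n/D$ decoys.

**Code points.** An unselected code point has gain at least
$$2\binom L{D-2}\ge2\binom LD\ge\frac{2(27/4)^{D/2}}{L+1}>2^{D+1}.$$
Every other candidate has volume at most $2^{D+1}$. So exact greedy first selects all $q^{D-2}\le n$ code points. They cover every word of size at most $D-2$ up to height $2$.

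Their total volume is $2\sum_i\binom Liq^{\min(i,D-2)}$. Starting from $i=D-2$, successive terms have ratio at most $1/2$ going down and at most $2/3$ going up. The volume is thus at most
$$8\binom L{D-2}q^{D-2}\le32\binom LDq^{D-2}\le24n.$$

**Decoys.** Call a decoy *void* if its word lies in a codeword. Void decoys have gain zero, and there are at most $|\mathcal F|q^{D-2}=n/q$ of them.

Any other decoy has at most one facet inside a codeword, because two facets share $D-2$ letters and these determine the codeword. Its gain is therefore $Dh_r$ or $(D+1)h_r$, whichever other decoys have been selected.

Select the non-void decoys by increasing level, and by decreasing gain within a level. We check that each choice in level $r$ is $\alpha$-approximate.

- A decoy of a later level has gain at most $(D+1)(1-\alpha/D)h_r$. This is at most $Dh_r/\alpha$, since $\alpha(1-\alpha/D)\le1-1/D$.
- A target has gain at most $D+1-\sum_{s<r}\min(h_s,1)$, because facets shared with void decoys are already fully covered. We have $h_0,h_1\le1+2/D$, and $h_s\le(1+2/D)(1-1/D)^2\le1$ for $s\ge2$. So the gain is at most
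$$D+2-\sum_{s<r}h_s=(D+2)(1-\alpha/D)^r=Dh_r/\alpha.$$

Stop after $n$ steps. If the decoys run out earlier, finish with at most $n/q$ exact greedy steps, each gaining at most $D+1$. In either case,
$$\frac{a(B_n)}{\mathrm{OPT}}\le\frac{24}{D+1}+\frac1q+\Big(1+\frac2D\Big)\Big(1-\Big(1-\frac\alpha D\Big)^D\Big)=1-e^{-\alpha}+O(1/D).$$

Given $m$, take the largest admissible $D$ with $3D^2+1\le m$, and set the unused objectives to $1$. The finitely many smaller values of $m$ are covered by enlarging $C$. ∎

### A.5. Proof of Theorem 3.3 and Corollary 3.5

**(Case 1: $m=2$.)** Normalize $\mathrm{OPT}=1$ and take the optimal points to be non-dominated in $\mathcal X$. For any candidate $\mathbf x$, each optimal point is then at least $\mathbf x$ in the first coordinate or in the second. Within either group, the intersections $Q(\mathbf x)\cap Q(\mathbf o_i)$ are nested. So $Q(\mathbf x)\cap U^*$ is covered by at most two optimal boxes.

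Let $k=\lfloor n/2\rfloor$ and fix $u\le n-k$. At each step $t=u,\dots,u+k-1$, mark two unmarked optimal boxes, including those needed to cover $Q(\mathbf x_t)\cap U^*$. If one box remains, mark it at step $u+k$.

Before step $t$, the marked boxes together with $U_u$ contain $U_t\cap U^*$. So a box marked at step $t$ adds at most $M_t$ to their union, and
$$1-G_u\le2\sum_{t=u}^{u+k-1}M_t+(n-2k)M_{u+k}.\tag{4}$$

For even $n$, put $G'=G_k$ and apply (4) with $u=0$ and $u=k$. For odd $n\ge3$, put $G'=(G_k+G_{k+1})/2$ and apply (4) with $u=0$. Averaging the cases $u=k$ and $u=k+1$, and using $M_{2k+1}\le M_{2k}$, also gives
$$1-G'\le M_k+2\sum_{t=k+1}^{2k}M_t.$$
For both parities, taking expectations yields
$$\mathbb EG'\ge\frac\alpha2,\qquad\mathbb E(G_n-G')\ge\frac\alpha2(1-\mathbb EG').$$
Hence $\mathbb EG_n\ge1-(1-\alpha/2)^2=\alpha-\alpha^2/4$. For $n=1$ the ratio is at least $\alpha$.

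For tightness, take $n=2$, a small $\zeta>0$, the six weights
$$1-\tfrac\alpha2,\quad\tfrac\alpha2,\quad\zeta,\quad\tfrac\alpha2,\quad1-\tfrac\alpha2,\quad\alpha\big(1-\tfrac\alpha2\big)+\zeta,$$
and the intervals $[1,2]$, $[4,5]$, $[2,4]$ and $[6,6]$. Select $[2,4]$ and then $[6,6]$. Each gain strictly exceeds $\alpha$ times that of every other candidate, so the run remains $\alpha$-greedy in the instance of Section 4.2 for large $\omega$. Its value tends to $2\alpha-\alpha^2/2+2\zeta$, while the value of $\{[1,2],[4,5]\}$ tends to $2$. Let $\zeta\to0$.

**(Case 2: $m=3$.)** Suppose $\epsilon\le\epsilon_0$ and apply Lemma 3.4. Consider the indexed family of at most $2n$ boxes formed by the optimal boxes and the $Q(\mathbf x_t)$ with $t\in S$. If $p_{ti}>0$, no third member contains $Q(\mathbf x_t)\cap Q(\mathbf o_i)$.

In such a pair, one member has its corner below or equal to the other's in two coordinates. Charge the pair to that member and those two coordinates. Two pairs with the same charge would have nested intersections, which is impossible. So at most $6n$ of the $p_{ti}$ are nonzero.

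By item 2 and Cauchy–Schwarz, $c_1^2\le6C_1\epsilon$. Every instance therefore has $\epsilon\ge\min\{\epsilon_0,c_1^2/(6C_1)\}$.

**(Case 3: $m\ge4$.)** The lower bound follows from Theorem 3.1. For the upper bound, let $n\ge2$ and use a grid with product weights.

- There are $n$ rows of weight $1/n$, and an extra row of weight $\zeta$.
- There are $n$ columns of weights $\frac\alpha n(1-\frac\alpha n)^t$ for $0\le t<n$, and an extra column of weight $(1-\frac\alpha n)^n$.

The candidates are the $n$ ordinary rows, which cover weight $1$, and the $n$ ordinary columns. After the first $t$ columns are selected, each row gains $\frac1n(1-\frac\alpha n)^t$. Column $t$ gains $\alpha(1+\zeta)$ times this amount, and later columns gain strictly less than column $t$.

So selecting the columns in order remains $\alpha$-greedy in the four-objective instance of Section 4.2 for large $\omega$. Its value tends to $(1+\zeta)(1-(1-\alpha/n)^n)$. Let $\zeta\to0$ and $n\to\infty$, and set any further objectives to $1$. ∎

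*Proof of Corollary 3.5.* Apply Lemma 3.4 with $\alpha=1$ and $W=\emptyset$. Among the pairs $(t,i)$ with $p_{ti}>0$, at most $n$ consist of two equal sets. By hypothesis, at most $2\beta n$ consist of distinct sets. As in Case 2, either $\epsilon>\epsilon_0$ or $c_1^2\le(2\beta+1)C_1\epsilon$.

For sharpness, take the grid of Case 3 with $\alpha=1$ and $n=\lfloor2\beta\rfloor$. Any $N\le2n$ of its sets have at most $N^2/4\le\beta N$ intersecting pairs. The greedy ratio on it tends to at most $1-(1-1/n)^n=1-1/e+O(1/\beta)$. ∎

### A.6. Connection to Prior Bounds

Table 1 compares our results with the bound given by submodularity alone.

*Table 1. Worst-case ratio of an $\alpha$-greedy policy.*

| Evaluated points | Objectives | Prior guarantee | Worst-case ratio |
|---|---|---|---|
| None | Any $m$ | $1-e^{-\alpha}$ | $1-e^{-\alpha}+\Theta_\alpha(m^{-1/2})$ (Theorems 3.1, 3.2) |
| Arbitrary | $m=2$ | $1-e^{-\alpha}$ | $\alpha-\alpha^2/4$ (Theorem 3.3) |
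| Arbitrary | $m=3$ | $1-e^{-\alpha}$ | Strictly above $1-e^{-\alpha}$ (Theorem 3.3) |
| Arbitrary | $m\ge4$ | $1-e^{-\alpha}$ | $1-e^{-\alpha}$ (Theorem 3.3) |
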